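# Finite Optimal Sets of the Semi-Obnoxious Location Problem and of Its Toland-Singer Dual

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a gauge on $\mathbb R^n$ and let the positions and weights of finitely many attracting and repulsive facilities vary freely. We determine which nonempty finite sets occur as the set of optimal locations. All of them occur if and only if the dual unit ball is not a signed Minkowski sum of finitely many lower-dimensional compact convex sets. This condition fails for every polyhedral norm in even dimension, and it holds for the Tchebychev norm in odd dimension. For the Toland-Singer dual problem, all nonempty finite sets occur if and only if the dual ball is not a Cartesian product in any linear coordinates.

## 1 Introduction

In the classical problem of Fermat and Weber a new facility is drawn towards given points, and the optimal locations form a convex set. A semi-obnoxious facility, such as an airport or a waste plant, is also pushed away from other points. The objective is then a difference of convex functions, and there may be several isolated optimal locations.

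Wagner (2014) [17] studied this problem for polyhedral gauges by means of the duality theory of Toland (1978) [16] and Singer (1979) [15]. She described the primal optimal set $\mathcal X$ and the dual optimal set $\mathcal Y$ of a given instance as unions of elementary convex sets. We ask the converse question: **once the distance function is fixed, which finite sets can be $\mathcal X$, and which can be $\mathcal Y$?**

Some distances impose laws that no choice of facilities can break. Under the planar Manhattan norm, if two opposite corners of an axis-parallel rectangle are optimal, then so are the other two. We find all gauges that have laws of this kind.

Call a gauge *reducible* if its dual ball $B^*$ satisfies
$$B^*+C_1+\dots+C_k=C_{k+1}+\dots+C_l$$
with compact convex sets $C_j$ of dimension less than $n$. The answer for nonempty finite sets is as follows.

| Gauge | Sets occurring as $\mathcal X$ | Sets occurring as $\mathcal Y$ |
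|---|---|---|
| not reducible | all | all |
| reducible, $B^*$ not a product | almost all, but not all | all |
| $B^*$ a product in suitable linear coordinates | only products | only products |

In the plane, a gauge is reducible exactly when $B^*$ is a centrally symmetric polygon. In even dimension every polyhedral norm is reducible. The Tchebychev norm belongs to the first row for odd $n$, to the second for even $n\ge4$, and to the third for $n=2$.

Section 2 reviews related work. Section 3 formulates the problem, including mixed gauges, and Section 4 collects preliminaries. Section 5 gives an exact criterion for a given finite set to be optimal. It is applied to the primal problem in Section 6 and to the dual problem in Section 7. Section 8 concludes.

## 2 A Brief Overview of Related Work

Concerning the **structure of optimal sets**, Durier and Michelot (1985) [4] treated the problem without repulsion, and Nickel and Dudenhöffer (1997) [9] the planar problem with repulsion and polyhedral gauges. The closest realization result known to us is due to Cox and Curiel (2023) [3]. For the simplex gauge and attraction only, they show that every bounded cell of the grid is the optimal set for suitable weights. Zhang (2026) [18] proved, under suitable assumptions, that primal and dual sublevel sets in Toland duality are homotopy equivalent. We know of no earlier characterization of the finite sets that are optimal for a prescribed gauge.

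The question whether **sums of distances determine a measure** was studied by Gorin and Koldobskii (1985, 1987) [6]. The use of the support of the Fourier transform of a norm comes from their work, where the parity of the dimension also appears for the maximum norm.

For **polytopes**, reducibility is well understood. Koutschan, Ponomarchuk and Schicho (2024) [8] determine how many arguments are needed to write a piecewise linear function as a combination of maxima. Baumbach, Freyer, Weigert and Winter (2025) [1] found the pattern of Corollary 6.3 for the degree of the adjoint polynomial. We claim no novelty for that list of polytopes, only for its consequences in location theory.

From **discrete tomography** we borrow switching components and the grid cut out by projections; see Rényi (1952) [10] and Fishburn, Lagarias, Reeds and Shepp (1991) [5].

## 3 Formulation of the Realization Problem

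Let $B\subseteq\mathbb R^n$ be compact and convex with $0\in\operatorname{int}B$. Its gauge is $\gamma=\sigma_{B^*}$, where $\sigma_C(x):=\max_{y\in C}\langle x,y\rangle$. We fix a nonempty finite set $\Gamma$ of gauges, which need not be symmetric or polyhedral. An *instance* is a pair
$$g(x)=\sum_{m=1}^{\overline M}\overline w_m\overline\gamma_m(x-\overline a^m),\qquad h(x)=\sum_{m=1}^{\underline M}\underline w_m\underline\gamma_m(x-\underline a^m),$$
with $\overline M,\underline M\ge1$, positive real weights, arbitrary points of $\mathbb R^n$, and gauges from $\Gamma$. It defines the problems
$$\inf_{x\in\mathbb R^n}\{g(x)-h(x)\},\tag{P}$$
$$\inf_{y\in\operatorname{dom}h^*}\{h^*(y)-g^*(y)\},\tag{D}$$
where $g^*,h^*$ are the Fenchel conjugates. The sets of minimizers are denoted by $\mathcal X$ and $\mathcal Y$.

**Definition 3.1.** A set is a *primal (dual) optimal set* if it equals $\mathcal X$ (respectively $\mathcal Y$) for some instance.

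**Definition 3.2.** A nonempty compact convex set is *flat* if its interior is empty. A function is *reducible* if it is a finite linear combination of support functions of flat sets. The set $\Gamma$ is *separable* if $\mathbb R^n=V_1\oplus V_2$ with nonzero subspaces such that $\gamma(v^1+v^2)=\gamma(v^1)+\gamma(v^2)$ for all $\gamma\in\Gamma$ and $v^i\in V_i$.

Separability means that all dual balls are Cartesian products with respect to one common splitting of the space.

**Definition 3.3.** An *exchange* is a finitely supported function $\nu:\mathbb R^n\to\mathbb R$ with
$$\sum_x\nu(x)\gamma(x-a)=0\qquad\text{for all }a\in\mathbb R^n,\ \gamma\in\Gamma.$$

Setting $a=-tv$, dividing by $t$ and letting $t\to\infty$ shows that every exchange satisfies $\sum_x\nu(x)=0$.

## 4 Preliminaries

In this section we state the results that we quote and introduce smoothed objective functions and the spectrum. We write $|\cdot|$ for the Euclidean norm and $d_Q(x)$ for the Euclidean distance from $x$ to a nonempty finite set $Q$. Further, $\Delta_vu(x):=u(x+v)-u(x)$, and $\widehat u$ is the Fourier transform of a tempered distribution $u$.

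### 4.1 Quoted Results

**(A)** [7, Theorem 2.3.3] Let $u$ be a distribution of order at most $k$. If a smooth function $p$ vanishes on $\operatorname{supp}u$ together with its derivatives up to order $k$, then $pu=0$.

**(B)** [11, Theorem 9.3] If $\kappa\in L^1(\mathbb R^n)$, $u\in L^\infty(\mathbb R^n)$ and $\kappa*u=0$, then $\widehat\kappa=0$ on $\operatorname{supp}\widehat u$.

**(C)** (Richter) [12, Theorem 1.24] For finitely many integrable functions on a measure space there is a finitely supported nonnegative measure on that space which gives them the same integrals.

**(D)** (Shephard) [14] Every polytope $P$ satisfies $\sum_F(-1)^{\dim F}\sigma_F(x)=-\sigma_P(-x)$. The sum runs over all nonempty faces, including $P$.

**(E)** [13, Section 3.5] A polytope whose two-dimensional faces are all centrally symmetric is a zonotope, that is, a sum of segments.

### 4.2 Duality and Smoothing

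The following is a version of [17, Remark 5.14] for arbitrary gauges.

**Proposition 4.1.** If $g-h$ is coercive, then $\mathcal Y=\bigcup_{x\in\mathcal X}\partial h(x)$.

*Proof.* For $y\in\operatorname{dom}h^*$ we have
$$h^*(y)-g^*(y)=\inf_x\{g(x)-\langle x,y\rangle+h^*(y)\}.$$
The expression in braces is at least $g(x)-h(x)$, with equality exactly if $y\in\partial h(x)$. In particular it is coercive, so the infimum is attained. Hence $h^*(y)-g^*(y)\ge\min(g-h)$, with equality exactly on the stated nonempty set. □

For a Schwartz function $\rho$, the convolution $\rho*\gamma$ is smooth and Lipschitz. Its gradient is $\rho*\nabla\gamma$, and it differs from $(\int\rho)\gamma$ by a bounded function. We define the vector space
$$\mathcal V:=\Big\{c+\sum_{\gamma\in\Gamma}\tau_\gamma*\gamma\ \Big|\ c\in\mathbb R,\ \tau_\gamma\in C_c^\infty(\mathbb R^n)\Big\}.$$
It is invariant under translations and under $F\mapsto tF(\cdot/t)$ for $t>0$.

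We call $H=\sum_{\gamma\in\Gamma}\rho_\gamma*\gamma$ *admissible* if the $\rho_\gamma$ are strictly positive Schwartz functions. In this case $H+t\sum\tau_\gamma*\gamma$ is admissible for all small $|t|$.

**Proposition 4.2.** If $\rho\ge0$ is a Schwartz function and $\rho(x)>0$, then the Hessian of $\rho*\gamma$ at $x$ is positive definite.

*Proof.* Let $v\neq0$. By convexity, $\mu:=\partial_v^2\gamma$ is a nonnegative measure. Its support contains $0$, because $\gamma(tv)+\gamma(-tv)>0$ for $t>0$. Thus $\partial_v^2(\rho*\gamma)(x)=\int\rho(x-b)\,d\mu(b)>0$. □

### 4.3 The Spectrum

**Definition 4.3.** The *spectrum* of $\Gamma$ is $\Sigma:=\bigcup_{\gamma\in\Gamma}\operatorname{supp}\widehat\gamma\setminus\{0\}$. For a nonempty finite set $S$ we put
$$S^\#:=\{p\in\mathbb R^n\mid\forall\xi\in\Sigma\ \exists s\in S:\ \langle\xi,p\rangle=\langle\xi,s\rangle\}\supseteq S.$$

Gauges are real and positively homogeneous, so $\Sigma$ is invariant under multiplication by nonzero scalars.

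**Proposition 4.4.** Let $m\ge2$, and let $v^1,\dots,v^m$ be nonzero vectors, not necessarily distinct, with $\Sigma\subseteq\bigcup_j(v^j)^\perp$. Then $\Delta_{v^1}\cdots\Delta_{v^m}\gamma=0$ for all $\gamma\in\Gamma$.

*Proof.* The distribution $\widehat\gamma$ has finite order. By (A) it is annihilated by $\prod_j(e^{i\langle v^j,\xi\rangle}-1)^k$ for large $k$. This means $\Delta_{v^1}^k\cdots\Delta_{v^m}^k\gamma=0$.

If $u$ is bounded and $\Delta_v^2u=0$, then $u(x+lv)=u(x)+l\Delta_vu(x)$ for $l\in\mathbb N$, so $\Delta_vu=0$. Every nonempty product of differences maps $\gamma$ to a bounded function. Since $m\ge2$, we can therefore lower all exponents to one. □

It follows that $\Sigma$ spans $\mathbb R^n$. Indeed, $\Sigma\subseteq v^\perp$ would give $0=\Delta_v^2\gamma(-v)=\gamma(v)+\gamma(-v)$.

The conditions belonging to a basis in $\Sigma$ leave only finitely many points $p$. Hence $S^\#$ is finite, and finitely many $\xi\in\Sigma$ suffice to define it.

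## 5 A Criterion for Finite Optimal Sets

In this section we show that exchanges are the only obstruction to realizing a finite set. We first use continuous distributions of facilities and then replace them by finite ones.

### 5.1 Approximation and Discretization Results

A *ridge sum* is a finite sum of functions $\phi(\langle\xi,\cdot\rangle)$, where $\xi\in\Sigma$ and $\phi:\mathbb R\to\mathbb R$ is a Schwartz function.

**Proposition 5.1.** Let $T$ be a ridge sum, $Q$ a nonempty finite set and $\varepsilon>0$. Some $F\in\mathcal V$ has the same values and gradients as $T$ on $Q$ and satisfies $|F-T|\le\varepsilon d_Q$.

*Proof.* Consider the bounded $C^1$ functions with bounded gradient, normed by
$$\|u\|:=\sup_x\frac{|u(x)|+|\nabla u(x)|}{1+|x|}.$$
Let $\mathcal V_0$ consist of the bounded members of $\mathcal V$. We first show that $T$ lies in the closure of $\mathcal V_0$.

The map $u\mapsto(u,\nabla u)/(1+|x|)$ embeds our space into $C_0(\mathbb R^n)^{n+1}$. So every continuous linear functional has the form
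$$\Lambda(u)=\int u\,d\mu_0+\sum_{j=1}^n\int\partial_ju\,d\mu_j$$
with finite signed measures. Suppose that $\Lambda$ vanishes on $\mathcal V_0$. For $\rho\in C_c^\infty$ put $\kappa(b):=\Lambda(\rho(\cdot+b))$. By Fubini's theorem, $\kappa\in L^1$ and
$$\widehat\kappa(\xi)=\widehat\rho(\xi)\,\Lambda(e^{i\langle\xi,\cdot\rangle}),\qquad(\kappa*\partial_k\gamma)(a)=\Lambda\big((\rho*\partial_k\gamma)(\cdot+a)\big)=0.$$
The last equality holds because $\rho*\partial_k\gamma=\partial_k\rho*\gamma\in\mathcal V_0$.

Every $\xi\in\Sigma$ lies in the support of some $\widehat{\partial_k\gamma}=i\xi_k\widehat\gamma$. Choosing $\rho$ with $\widehat\rho(\xi)\ne0$, we obtain $\Lambda(e^{i\langle\xi,\cdot\rangle})=0$ from (B). The same holds for all nonzero multiples of $\xi$, so Fourier inversion of the functions $\phi$ gives $\Lambda(T)=0$. By the Hahn-Banach theorem there are $F_l\in\mathcal V_0$ with $\|F_l-T\|\to0$.

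Let $j(u)$ list the values and gradients of $u$ on $Q$. The space $j(\mathcal V_0)$ is finite-dimensional, hence closed, and so it contains $j(T)$. Apply a fixed linear right inverse of $j|_{\mathcal V_0}$ to $j(T)-j(F_l)$ and add the result to $F_l$. This achieves $j(F_l)=j(T)$ and preserves the convergence.

Finally, a function $u$ vanishing on $Q$ satisfies $|u|\le c_Q\|u\|\,d_Q$ with a constant $c_Q$. Where $d_Q\le1$ this follows from the mean value theorem, and elsewhere $(1+|x|)/d_Q(x)$ is bounded. □

**Proposition 5.2. (Discretization)** Let $U=\rho*\gamma$ with a Schwartz function $\rho>0$. Let $Q$ be a nonempty finite set, $Z$ a null set and $\varepsilon>0$. There is a finite sum $u=\sum_mw_m\gamma(\cdot-a^m)$ with $w_m>0$ and $a^m\notin Z$ that is differentiable on $Q$, has the same values and gradients as $U$ on $Q$, and satisfies $|u-U|\le\varepsilon d_Q$.

*Proof.* Enlarge $Z$ so that $\gamma$ is differentiable at $q-a$ for all $q\in Q$ and $a\notin Z$. Given $\eta>0$, partition $\mathbb R^n\setminus Z$ into finitely many measurable pieces of diameter at most $\eta$ and one further piece on which $\int|a|\rho(a)\,da\le\eta$.

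On each piece use (C) to replace $\rho(a)\,da$ by a finitely supported measure, preserving the integrals of $1$, $|a|$, $\gamma(q-a)$ and $\nabla\gamma(q-a)$ for $q\in Q$. The resulting $u$ has the required values and gradients. If $L$ is a Lipschitz constant of $\gamma$, then
$$\sup|u-U|\le L\eta\Big(2+\int\rho\Big).$$
Here, on the last piece, we compared $\gamma(x-a)$ with $\gamma(x)$.

Let $\ell_q$ be the common affine tangent function of $u$ and $U$ at $q$. Choose $r>0$ such that $U-\ell_q\le\varepsilon r/2$ on the sphere $|x-q|=r$ for every $q\in Q$. Then choose $\eta$ such that $\sup|u-U|\le\varepsilon r/2$. This settles the estimate where $d_Q\ge r$.

The functions $u-\ell_q$ and $U-\ell_q$ are convex and nonnegative, vanish at $q$, and are at most $\varepsilon r$ on the sphere. So both lie in $[0,\varepsilon|x-q|]$ for $|x-q|\le r$. Taking $q$ nearest to $x$ gives the remaining case. □

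### 5.2 Construction of an Instance

**Proposition 5.3.** Let $Q=S^\#$, fix $\gamma\in\Gamma$ and put $g_0:=\sum_{q\in Q}\gamma(\cdot-q)$. There are $F_1\in\mathcal V$ and $\delta>0$ such that $g_0+F_1$ vanishes on $Q$ and $g_0+F_1\ge\delta d_Q$.

*Proof.* Let $K:=\rho*\gamma$, where $\rho\in C_c^\infty$ is a probability density with $\rho(0)>0$. All gradients of $K$ lie in $B^*$, and $\nabla K$ is a local diffeomorphism at $0$ by Proposition 4.2. Hence $z:=\nabla K(0)\in\operatorname{int}B^*$.

Let $x^0$ minimize $K$. For $t>0$ define the following members of $\mathcal V$:
$$K_t(x):=tK(x/t),\qquad G_t:=\sum_{q\in Q}K_t(\cdot-q),\qquad W_t(x):=\frac{K(x^0+tx)-K(x^0)}{t}.$$
We have $\nabla K_t(0)=z$, and $W_t-\gamma$ is bounded for each $t$. As $t\to0$, $K_t\to\gamma$ uniformly, while $W_t\to0$ and $\nabla W_t\to0$ pointwise. Limits of gradients of the convex functions $K_t$ are subgradients of $\gamma$. So the distance from $\nabla K_t(x)$ to $\partial\gamma(x)$ tends to zero for each $x$.

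The space $\mathcal V|_Q$ is closed and therefore contains $g_0|_Q=\lim G_t|_Q$. Thus $(g_0-G_t+W_t)|_Q$ lies in $\mathcal V|_Q$ and tends to zero. A fixed linear right inverse of the restriction map yields $E_t\in\mathcal V$, with Lipschitz constants tending to zero, such that
$$f_t:=g_0-G_t+W_t-E_t$$
vanishes on $Q$.

Let $q\in Q$. For $q'\in Q\setminus\{q\}$, bound $\gamma(\cdot-q')$ from below by means of its subgradient at $q$ nearest to $\nabla K_t(q-q')$. This gives
$$f_t(q+v)\ge\gamma(v)-\langle z,v\rangle-\varepsilon_t|v|-o(|v|)\qquad(v\to0),$$
where $\varepsilon_t\to0$ as $t\to0$. Since $z\in\operatorname{int}B^*$, we have $\gamma(v)-\langle z,v\rangle\ge c|v|$ with $c>0$. Moreover, $f_t-(\gamma-E_t)$ is bounded. For a fixed small $t$ there is consequently a $\delta>0$ with $f_t\ge2\delta d_Q$ both near $Q$ and outside a large ball.

Now let
$$T(x):=\sum_\xi e^{-\langle\xi,x\rangle^2}\prod_{s\in S}\langle\xi,x-s\rangle^2,$$
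summed over finitely many $\xi\in\Sigma$ that define $S^\#$. This is a nonnegative ridge sum whose zero set is $Q$. By compactness, $f_t+RT\ge2\delta d_Q$ everywhere if $R$ is large. Replace $RT$ by a member of $\mathcal V$, using Proposition 5.1 with $\varepsilon=\delta$. □

**Theorem 5.4. (Realization Criterion)** For a nonempty finite set $S$ the following statements are equivalent:

1. $S$ is a primal optimal set.
2. Every exchange that is nonnegative outside $S$ vanishes outside $S$.
3. Statement 2 holds for the exchanges supported in the finite set $S^\#$.

If they hold and $H$ is admissible, then there is an instance with $\mathcal X=S$ and $\mathcal Y=\nabla H(S)$ in which $g-h$ is coercive and no point is both attracting and repulsive.

*Proof.* 1 ⇒ 2: Let $f=g-h$ have the optimal set $S$. Every exchange satisfies $\sum_x\nu(x)(f(x)-\min f)=0$. The second factor is zero on $S$ and positive elsewhere, which gives the claim.

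2 ⇒ 3 is trivial.

3 ⇒ 1: Put $Q:=S^\#$. We claim that some $F_2\in\mathcal V$ is zero on $S$ and positive on $Q\setminus S$. If $Q=S$, take $F_2=0$. Otherwise suppose that the subspace
$$\{F|_{Q\setminus S}\mid F\in\mathcal V,\ F|_S=0\}$$
misses the open positive orthant. By separation it is annihilated by a nonzero vector $\nu\ge0$ on $Q\setminus S$. On $\mathcal V$, the functional given by $\nu$ is then a linear combination of the evaluations at points of $S$. So $\nu$ extends to a function on $Q$ that annihilates $\mathcal V$. Testing it against all $\tau*\gamma$ shows that it is an exchange, contrary to statement 3.

Take $g_0,F_1,\delta$ from Proposition 5.3. The function $F_2$ is Lipschitz and nonnegative on $Q$. Hence, for small $\theta>0$, the function $f^\circ:=g_0+F_1+\theta F_2$ satisfies
$$f^\circ\ge\tfrac\delta2d_Q,\qquad f^\circ=0\text{ on }S,\qquad f^\circ>0\text{ on }Q\setminus S.$$
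Write $f^\circ=g_0+F+c$ with $F=\sum\tau_\gamma*\gamma$. Let $H$ be admissible, and choose $t>0$ such that $H+tF$ is admissible as well.

Apply Proposition 5.2 to the summands of $H$, with $Z=Q$, and call the resulting sum $h$. Apply it next to the summands of $H+tF$, with $Z$ the set of facilities of $h$, and call the result $g_1$. Put $g:=tg_0+g_1$. Then $g$ and $h$ have no facility in common, and for small $\varepsilon$
$$|g-h+tc-tf^\circ|\le\tfrac{t\delta}4d_Q.$$
So $g-h+tc$ equals $tf^\circ$ on $Q$ and is at least $\frac{t\delta}4d_Q$ everywhere. It is therefore coercive, and $\mathcal X=S$. Since $\partial h(s)=\{\nabla H(s)\}$ for $s\in S$, Proposition 4.1 gives $\mathcal Y=\nabla H(S)$. □

**Corollary 5.5.** If $S^\#=S$, then all assertions of Theorem 5.4 hold for $S$.

## 6 Optimal Sets of the Primal Problem

In this section we decide when every finite set is a primal optimal set. We then treat special gauges, bound the number of facilities in the polyhedral case, and give examples.

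### 6.1 Classification of the Gauges

**Theorem 6.1. (Primal Realization Theorem)** The following statements are equivalent:

1. Every nonempty finite set is a primal optimal set.
2. The only exchange is $\nu=0$.
3. Some gauge in $\Gamma$ is not reducible.
4. $\Sigma$ is not contained in a finite union of linear hyperplanes.

*Proof.* 1 ⇒ 2: A nonzero exchange has total sum zero, so it takes both signs. Then $S=\{\nu<0\}$ violates statement 2 of Theorem 5.4.

2 ⇒ 3: If a flat set $C$ lies in a hyperplane with normal $v$, then $\Delta_v\sigma_C$ is constant and $\Delta_v^2\sigma_C=0$. If all gauges in $\Gamma$ are reducible, a finite product $D$ of such operators thus annihilates all of them. Write $Du(x)=\sum_p\nu(p)u(x+p)$. Then $\nu$ is an exchange. It is nonzero, because $\sum_p\nu(p)e^{i\langle p,\xi\rangle}$ is a product of nonzero entire functions.

3 ⇒ 4: Suppose that statement 4 fails, and let $\gamma=\sigma_{B^*}\in\Gamma$. By Proposition 4.4, a product of differences annihilates $\gamma$.

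Let $\mathcal D$ be the linear span of the support functions of all nonempty faces of $B^*$, including $B^*$. Let $\mathcal D'$ be the span belonging to the proper faces. For $v\ne0$ put
$$R_vu(x):=\lim_{l\to\infty}\big(u(x+lv)-u(lv)\big).$$
Then $R_v\sigma_C$ is the directional derivative of $\sigma_C$ at $v$. It equals $\sigma_{C^v}$, where $C^v$ is the face of $C$ on which $\langle v,\cdot\rangle$ is maximal. In particular $R_v\mathcal D\subseteq\mathcal D'$.

We show by induction on $m$ that $u\in\mathcal D$ and $\Delta_{v^1}\cdots\Delta_{v^m}u=0$, with nonzero $v^j$, imply $u\in\mathcal D'$. Write $v=v^1$.

For $m=1$ we have $u(x+lv)=u(x)$ and $u(0)=0$, so $u=R_vu\in\mathcal D'$. For $m\ge2$ let $D:=\Delta_{v^2}\cdots\Delta_{v^m}$. This operator annihilates constants, and so
$$Du(x)=Du(x+lv)\to DR_vu(x)\qquad(l\to\infty).$$
Hence $D(u-R_vu)=0$, and the induction hypothesis gives $u-R_vu\in\mathcal D'$.

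Thus $\gamma\in\mathcal D'$, and every gauge in $\Gamma$ is reducible.

4 ⇒ 1: If $p\in S^\#\setminus S$, then $\Sigma\subseteq\bigcup_{s\in S}(p-s)^\perp$. So statement 4 implies $S^\#=S$ for every $S$, and Corollary 5.5 applies. □

**Remark 6.2.** By the theorem, mixing finitely many reducible gauges does not remove the obstruction. Convex constraints as in [17, Chapter 8] do not remove it either. Add to $\{\nu<0\}$ the vertices of a simplex that has $\operatorname{supp}\nu$ in its interior. If all these points are optimal, then $\operatorname{supp}\nu$ is feasible, and the points of $\{\nu>0\}$ are optimal too.

### 6.2 Special Gauges

**Corollary 6.3.** Let $\Gamma=\{\gamma\}$, and call $\gamma$ *universal* if every nonempty finite set is a primal optimal set.

1. If $\gamma$ is differentiable outside the origin, or if $B$ is a simplex, then $\gamma$ is universal.
2. For $n=2$, $\gamma$ is universal if and only if $B^*$ is not a centrally symmetric polygon (with arbitrary center).
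3. For even $n$, no polyhedral norm is universal.
4. For odd $n$, every polyhedral norm whose dual ball has a simplex as a facet is universal.
5. For $n=3$, a polyhedral norm is universal if and only if $B^*$ is not a zonotope.

In particular, the Tchebychev norm is universal if and only if $n$ is odd.

*Proof.* By Theorem 6.1 we have to decide reducibility.

The proof of that theorem shows that a reducible gauge lies in $\mathcal D'$. If $\gamma$ is differentiable outside the origin, all proper faces of $B^*$ are points. Then $\mathcal D'$ consists of linear functions and does not contain $\gamma$. This gives the first part of 1 and settles $n=1$.

In the plane, the reducible functions are those of the form $\langle y,x\rangle+\sum_jc_j|\langle\xi^j,x\rangle|$. Together with (E) this gives 2.

For even $n$ and $B^*=-B^*$, relation (D) reads $2\gamma=-\sum_{F\ne B^*}(-1)^{\dim F}\sigma_F$. This gives 3.

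For the remaining claims we use a jump operator similar to that of [8]:
$$J_vu:=(R_vu-R_{-v}u)|_{v^\perp}\qquad(n\ge2).$$
For a flat set $C$, either $C^v=C^{-v}=C$, or both faces have dimension at most $n-2$. So $J_v$ maps reducible functions to reducible functions on $v^\perp$.

Let $P$ be a $d$-simplex in $\mathbb R^d$. We claim that $\sigma_P+c\,\sigma_{-P}$ can be reducible only if $c=(-1)^d$. For $d=1$ this is clear, since reducible then means linear. For $d\ge2$ let $v$ be the outer normal of a facet $P'$. Then $J_v$ maps our function to $\sigma_{P'}-c\,\sigma_{-P'}$ plus a linear function, and the claim follows by induction. The case $c=0$ completes 1.

Now let $\gamma$ be a reducible polyhedral norm, and let $F$ be a facet of $B^*$ with outer normal $v$. Then $J_v\gamma=(\sigma_F-\sigma_{-F})|_{v^\perp}$ is reducible. If $F$ is a simplex, this forces $-1=(-1)^{n-1}$, which proves 4. If $n=3$, then $J_v\gamma$ is an odd reducible function on a plane, hence linear. So every facet is centrally symmetric, and $B^*$ is a zonotope by (E). Conversely, zonotopes in $\mathbb R^3$ are sums of flat sets. This proves 5. □

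### 6.3 The Number of Facilities

For polyhedral gauges there is an explicit construction, modeled on that of box splines as differences of truncated powers [2].

**Theorem 6.4. (Linear Number of Facilities)** Let $\Gamma=\{\gamma\}$, where $\gamma$ is polyhedral and not reducible. There is a constant $c_\gamma$ such that every set of $N\ge1$ points is the optimal set of an instance with at most $c_\gamma N$ facilities. For almost every $N$-tuple of points, at least $N$ attracting facilities are necessary.

*Proof.* Subdivide the cones over the facets of $B$ into simplicial cones $C$ generated by vertices of $B$. Almost everywhere we have $\gamma=\sum_C\ell_C\mathbf 1_C$ with linear functions $\ell_C$.

In the coordinates given by the generators of $C$, the function $\ell_C\mathbf 1_C$ is a linear combination of products of the univariate functions $\mathbf 1_{t\ge0}$ and $t\mathbf 1_{t\ge0}$. Their second differences have bounded support. So the continuous function
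$$\psi:=\Big(\prod_{e\in\operatorname{ext}B}\Delta_e^2\Big)\gamma$$
has compact support. It is nonzero by statement 2 of Theorem 6.1. After a change of sign we may assume $\min\psi<0$.

Let $p,q$ be minimizers of $\psi$ at maximal Euclidean distance, and put $\psi_1(x):=\psi(x+p)+\psi(x+q)$. If $x$ minimizes $\psi_1$, then $x+p$ and $x+q$ minimize $\psi$. This gives $|p-q\pm x|\le|p-q|$, hence $x=0$.

For small $t>0$ the summands of $\sum_{s\in S}t\,\psi_1((x-s)/t)$ have disjoint supports, so the sum has the optimal set $S$. By homogeneity it is a combination of at most $c_\gamma N$ translates of $\gamma$, with weights of both signs.

For the lower bound, every point of a finite optimal set is a grid point with respect to attraction [17, Remark 5.14]. It is therefore the unique solution of $n$ equations $\langle u^k,x-\overline a^{m_k}\rangle=0$, where the $u^k$ come from a finite set depending only on $\gamma$. The $N$-tuples obtained with $\overline M<N$ thus lie in finitely many linear images of the spaces $\mathbb R^{n\overline M}$. These are null sets in $\mathbb R^{nN}$. □

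### 6.4 Examples

**Example 6.5.** Let $B$ be the triangle with vertices $e^1=(0,1)$, $e^2=(-1,0)$, $e^3=(1,-1)$ from [17, Example 4.18]. For $x=\sum t_ie^i$ we have $\gamma(x)=\sum t_i-3\min t_i$, and direct calculation gives
$$\sum_{i=1}^3\big(\gamma(x+e^i)-\gamma(x-e^i)\big)=3\min\{0,\ \max t_i-\min t_i-1\}.$$
Given a nonempty finite set $S$, place attracting facilities at $s-\varepsilon e^i$ and repulsive ones at $s+\varepsilon e^i$, for $s\in S$ and $i=1,2,3$. With unit weights and small $\varepsilon>0$ we obtain $\mathcal X=S$.

**Example 6.6.** Consider a planar norm $\gamma=\sum_{j=1}^m|\langle\xi^j,\cdot\rangle|$ with pairwise non-parallel $\xi^j$. Its spectrum consists of the lines $\mathbb R\xi^j$ without the origin. If $p\in S^\#\setminus S$, then each of the $m$ lines $p+(\xi^j)^\perp$ meets $S$, and they do so in different points. Hence every nonempty set of fewer than $m$ points is a primal optimal set.

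This is sharp when $B$ is a regular $2m$-gon. Alternating signs on a regular $2m$-gon with edge normals $\pm\xi^j$ form an exchange. So if every second vertex of that polygon is optimal, then all its vertices are.

**Example 6.7.** The norm $\sqrt{x_1^2+x_2^2}+\sqrt{x_1^2+x_3^2}+\sqrt{x_2^2+x_3^2}$ on $\mathbb R^3$ has a strictly convex unit ball. It is not universal, because its dual ball is a sum of three discs.

## 7 Optimal Sets of the Dual Problem

In this section we show that only separability restricts the finite optimal sets of (D). The idea is to choose $H$ in Theorem 5.4 so that the prescribed dual points correspond to primal points in general position.

**Theorem 7.1. (Dual Realization Theorem)** The following statements are equivalent:

1. Every nonempty finite set is a dual optimal set.
2. For every $N\ge1$, almost every $N$-tuple of points forms a primal optimal set.
3. $\Gamma$ is not separable.

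If they hold, the instances can be chosen such that $g-h$ is coercive and no point is both attracting and repulsive.

*Proof.* Let $\Gamma$ be separable. In suitable coordinates $g$ and $h$, and hence also $g^*$ and $h^*$, are sums of functions of two disjoint groups of variables. Then $\mathcal X$ is a product.

The domains of $g^*$ and $h^*$ are the weighted sums of the dual balls [17, (5.5)], so they are convex bodies. If $\operatorname{dom}h^*\subseteq\operatorname{dom}g^*$, then $\mathcal Y$ is a product. Otherwise $\mathcal Y=\operatorname{dom}h^*\setminus\operatorname{dom}g^*$ is infinite. Two points that differ in both groups of variables never form a product, so statements 1 and 2 fail.

From now on let $\Gamma$ be non-separable.

*Step 1: The spectrum does not split.* Say that a set *splits* if it lies in $U_1\cup U_2$ for nonzero subspaces with $U_1\oplus U_2=\mathbb R^n$. If $\Sigma$ did, Proposition 4.4 would give $\Delta_{v^1}\Delta_{v^2}\gamma(0)=0$ for all $v^i\in U_i^\perp$. This is separability.

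Choose a basis $\xi^1,\dots,\xi^n$ in $\Sigma$. Write $\xi=\sum_kc_k(\xi)\xi^k$ and $I(\xi):=\{k\mid c_k(\xi)\ne0\}$. A subset of $\Sigma$ containing the basis splits exactly when its sets $I(\xi)$ form a disconnected hypergraph on $\{1,\dots,n\}$. So there is a finite set $\Sigma'\subseteq\Sigma$ that contains the basis and does not split.

*Step 2: General position.* Let $\mathcal L$ be the finite list of linear forms in $X=(x^1,\dots,x^N)$ given by
$$\lambda(X)=\sum_{k\in I(\xi)}c_k(\xi)\langle\xi^k,x^{i_k}\rangle-\langle\xi,x^i\rangle,$$
where $\xi\in\Sigma'$ and $i_k\neq i$ for at least one $k\in I(\xi)$. None of them is identically zero, since the coefficient of such an $x^{i_k}$ is a nontrivial combination of basis vectors. The list contains all forms $\langle\xi,x^j-x^i\rangle$ with $\xi\in\Sigma'$ and $i\ne j$.

Suppose that no form in $\mathcal L$ vanishes at $X$. Put $S=\{x^1,\dots,x^N\}$ and let $p\in S^\#$. Choose indices $i_k$ with $\langle\xi^k,p\rangle=\langle\xi^k,x^{i_k}\rangle$. For each $\xi\in\Sigma'$ there is an $i$ with $\langle\xi,p\rangle=\langle\xi,x^i\rangle$. The displayed expression then vanishes, so $i_k=i$ for all $k\in I(\xi)$. By connectedness all $i_k$ coincide, and $p\in S$.

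Thus $S^\#=S$, and Corollary 5.5 gives statement 2.

*Step 3: Choice of $H$.* Let distinct points $y^1,\dots,y^N$ be given. Consider the admissible $H$ for which all equations $\nabla H(x^i)=y^i$ are solvable. Such $H$ exist, since after multiplying any admissible function by a large constant, all $H-\langle y^i,\cdot\rangle$ are coercive. The solutions are unique by Proposition 4.2.

Choose $H$ such that as few forms in $\mathcal L$ as possible vanish at $X=(x^1,\dots,x^N)$. We show that none vanishes.

Let $P_i$ be the positive definite Hessian of $H$ at $x^i$, and let $F\in\mathcal V$. For small $|t|$, the function $H+tF$ is admissible up to a constant. By the implicit function theorem the corresponding solution $X(t)$ exists and is differentiable, with
$$\dot x^i(0)=-P_i^{-1}\nabla F(x^i).$$
Forms that are nonzero at $X$ stay nonzero at $X(t)$. By minimality, the other forms stay zero. Hence
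$$\lambda\in\mathcal L,\ \lambda(X)=0\quad\Longrightarrow\quad\lambda(\dot X(0))=0\ \text{ for every }F\in\mathcal V.\tag{7.1}$$

Fix $i\ne j$, and let
$$\Sigma_0:=\{\xi\in\Sigma'\mid\langle\xi,x^j-x^i\rangle=0\},\qquad\Sigma_1:=\Sigma'\setminus\Sigma_0.$$
Since $x^i\ne x^j$, the set $\Sigma_1$ is nonempty. Let $\zeta\in\Sigma_1$. Proposition 5.1, applied to a suitable $\phi(\langle\zeta,\cdot\rangle)$, gives $F\in\mathcal V$ with $\nabla F(x^i)=\zeta$ and $\nabla F(x^j)=0$. By (7.1),
$$\langle\xi,P_i^{-1}\zeta\rangle=0\qquad\text{for all }\xi\in\Sigma_0,\ \zeta\in\Sigma_1.$$
So the spans of $\Sigma_0$ and $\Sigma_1$ are orthogonal complements for the inner product defined by $P_i^{-1}$. As $\Sigma'$ does not split, $\Sigma_0$ is empty.

Consequently each $\langle\xi^k,\cdot\rangle$ takes $N$ different values on $x^1,\dots,x^N$. The gradients of a ridge sum $\sum_k\phi_k(\langle\xi^k,\cdot\rangle)$ at these points can then be prescribed freely. By Proposition 5.1, $\dot X(0)$ takes every value in $\mathbb R^{nN}$. In view of (7.1), no form in $\mathcal L$ vanishes at $X$.

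By Step 2, the set $S=\{x^1,\dots,x^N\}$ satisfies $S^\#=S$. Corollary 5.5 yields an instance with the stated additional properties and $\mathcal Y=\nabla H(S)=\{y^1,\dots,y^N\}$. □

**Example 7.2.** A product of two polytopes of positive dimension has a parallelogram among its faces, whereas the cross-polytope has none for $n\ge3$. So the Tchebychev norm is not separable for $n\ge3$. In even dimension $n\ge4$, every nonempty finite set is therefore a dual optimal set for this norm, although some finite sets are not primal optimal sets. The same holds for every planar polygonal norm whose unit ball is not a parallelogram.

## 8 Conclusion

We have characterized the finite optimal sets of (P) for any finite collection of gauges: a nonempty finite set occurs unless an exchange forces a further point to be optimal. Nonzero exchanges exist exactly when all gauges are reducible. For (D), every nonempty finite set occurs unless the problem decomposes into two independent problems of lower dimension.

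Two questions remain for future research. We have not treated infinite optimal sets, and it is open which unions of elementary convex sets of positive dimension can occur. Moreover, Theorems 5.4 and 7.1 give no bound on the number of facilities, and we do not know whether the linear bound of Theorem 6.4 extends to them.
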